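# Free association in large diluted Potts networks: a sharp load ceiling for latching between weakly correlated memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adaptive Potts network each unit has $S$ active states and on average $C$ inputs, and activity can hop, or *latch*, from a cued memory to further ones. The capacity for cued retrieval is estimated to grow almost like $CS^2$, and simulations have suggested that the load at which latching occurs also grows almost quadratically in $S$. Here we prove a ceiling linear in $S$, for weakly correlated memories in a randomly diluted network whose size tends to infinity at fixed connectivity, load and time. Let a target memory be stored with $b$ independent random ones. If $b>C\bar S$, for an explicit $\bar S\le S$, no local dynamics can amplify an arbitrarily weak cue to the target, under any pairwise learning rule that treats the memories alike. If $b<C\bar S$, a specially designed one can. For large $C$ and $S$, with $C\gg\ln S$, the change is all or none. Given a chain of fixed length with positive correlations $o(S^{-1/2})$, stored among random memories, a designed dynamics retrieves the whole chain below the load $(1-\varepsilon)CS$, whereas above $(1+\varepsilon)CS$ no local dynamics takes the first step. In the same limit, with asymmetric dilution, fixed positive threshold and fixed local feedback, the equations of Russo and Treves do not latch at any load or temperature within a time polynomial in $\min(C,S)$.

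## I. Introduction

Attractor networks in the tradition of Hopfield [1] account for the retrieval of a memory from a partial cue. Networks of Potts units [2] have been used to extend this account to the whole cortex, and when their thresholds adapt they can leave the retrieved memory and latch onto another [3,4]. Russo and Treves [5] mapped the regimes of absent, finite and sustained latching. They found a window of storage loads with both sustained latching and good retrieval at $S=7$, though not at $S=3$, and left the phase diagram in the structural parameters as an open problem. Later simulations suggested that the latching band scales almost quadratically with $S$, like the storage capacity [6]. A recent dynamical mean-field theory describes transitions between two patterns stored among random ones in a fully connected network, and leaves diluted networks for future work [7]. These studies concern particular equations. They do not say how far a better choice of units or synapses could go.

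To reach a weakly correlated memory, a network has to amplify a very small amount of information about it. A similar question is well understood for Markov chains on trees. A linear estimator amplifies above the Kesten–Stigum threshold [8], and Janson and Mossel [9] proved, by contracting a $\chi^2$-type distance, that nothing amplifies below it. We borrow both ideas, together with the notion of a local algorithm with side information, as used for block models [10]. For neural networks, Wemmenhove and Coolen [11] found with replicas that the paramagnetic state of the diluted Hopfield model gives way directly to retrieval only for loads below $C$, when $C$ is large. Goldt *et al.* [12] studied the inference of finitely many patterns from noisy dense couplings.

In a memory network, however, the noise consists of the other memories. It is quenched, and shared by all the connections of a unit. We show that an exact reduction to a tree problem is nevertheless possible, compute its threshold at finite $C$ and $S$, and obtain bounds that remain uniform as $S$ grows. Section II sets up the model, Sec. III states the results and Sec. IV proves them. Section V discusses their scope.

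## II. The model

### A. Units and connections

Each of $N$ units has an inactive state $0$ and $S$ active states, with activities $\sigma_i^k\ge0$ that sum to one. We write $\sigma_i$ for the vector of the $S$ active components. The entries of the $p$ stored patterns $\xi^\mu$ have law $\pi_0=1-a$ and $\pi_k=\tilde a\equiv a/S$ for $k\ge1$, where $0<a\le1/2$. The columns $(\xi_i^1,\dots,\xi_i^p)$ of different units are independent and identically distributed.

Let $a'=a(1-\tilde a)$, and let $v(x)\in\mathbb R^S$ have components $\delta_{xk}-\tilde a$. The Hebbian couplings of Ref. [5] and the overlaps are
$$
J_{ij}=\frac{c_{ij}}{Ca'}\sum_{\mu=1}^p v(\xi_i^\mu)\,v(\xi_j^\mu)^{\top},\qquad m^\mu=\frac1{Na'}\sum_i v(\xi_i^\mu)\cdot\sigma_i. \tag{1}
$$
Each connection $c_{ij}$ is present with probability $C/N$, where $C\ge1$, independently for different pairs and independently of the patterns. The dilution is either *symmetric* ($c_{ij}=c_{ji}$) or *asymmetric* ($c_{ij}$ and $c_{ji}$ independent).

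More generally, a *pairwise learning rule* sets each existing coupling to a fixed function of the counts $\#\{\mu:\xi_i^\mu=k,\ \xi_j^\mu=l\}$. This includes Eq. (1) and its clipped variants.

For comparison only, we recall the estimate of the storage capacity [5,13],
$$
p_c\simeq \frac{CS^2}{4a\ln\big[2S/(a\sqrt{\ln(S/a)})\big]}. \tag{2}
$$

### B. Adaptive dynamics

With $h_i=\sum_jJ_{ij}\sigma_j$ and $\beta=1/T<\infty$, the equations of Ref. [5] read
$$
\begin{aligned}
\tau_1\dot r_i^k&=h_i^k+w\Big(\sigma_i^k-\frac1S\sum_{l\ge1}\sigma_i^l\Big)+I(t)\,\delta_{k\xi_i^1}-\theta_i^k-r_i^k,\\
\tau_2\dot\theta_i^k&=\sigma_i^k-\theta_i^k,\qquad \tau_3\dot\theta_i^0=\sum_{l\ge1}\sigma_i^l-\theta_i^0,\\
\sigma_i^k&=\frac{e^{\beta r_i^k}}{\sum_{l\ge1}e^{\beta r_i^l}+e^{\beta(U+\theta_i^0)}} .
\end{aligned}\tag{3}
$$
All $r$ and $\theta$ start at zero, and a bounded input $I(t)$ cues the first pattern.

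### C. Correlated patterns

We single out one uncued pattern, the *target*, with entries $X_i$ and overlap $m$. We assume that $b\ge1$ other patterns, the *bystanders*, are independent of one another and of everything else. All remaining information at unit $i$ is collected in a variable $Y_i$: the cue, any further patterns, and any private noise. The pairs $(X_i,Y_i)$ are independent and identically distributed. The strength of the association is measured by
$$
\chi=\mathbb E\sum_{k=0}^S\frac{[\mathbb P(X_i=k\mid Y_i)-\pi_k]^2}{\pi_k}. \tag{4}
$$

Our main example is a *chain* of $M\ge2$ patterns stored with $p-M$ bystanders. For $\mu<M$, the entry $\xi_i^{\mu+1}$ copies $\xi_i^\mu$ with probability $\gamma$, and is otherwise redrawn from $\pi$. The number of active units in the same state in consecutive patterns then exceeds its chance value by the factor
$$
\Gamma_{as}=1+\gamma(1-\tilde a)/\tilde a .
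$$
Ref. [5] takes $\Gamma_{as}\simeq3$ as an example for the most correlated successor in a finite random network. For independent patterns $\Gamma_{as}\to1$ as $N\to\infty$, so the chain preserves an advantage that random patterns would lose.

### D. Local dynamics

Call the target and the bystanders the $n=b+1$ *hidden* patterns. Let $D_i^k$ count those in which unit $i$ is in state $k$, and let $B_{ij}^{kl}$ count those in which $i$ is in state $k$ and $j$ in state $l$.

The *view* $O_d(i)$ consists of the units that reach $i$ in at most $d$ steps and the connections among them, labelled by their $Y$, $D$ and $B$. It determines the couplings in that neighbourhood under every pairwise learning rule. A dynamics is *local* if, for each $t$ and $\varepsilon>0$, there are a depth $d$ and an activity-valued function $F$, both independent of $N$, such that
$$
\limsup_{N\to\infty}\frac1N\sum_i\mathbb E\,\big|\sigma_i(t)-F(O_d(i))\big|\le\varepsilon .
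$$

We use the standard fact that the depth-$d$ neighbourhoods of two given units converge in total variation to two independent Galton–Watson trees with Poisson($C$) offspring. The overlaps of a local dynamics therefore converge in probability to constants, which can be computed on the tree. **From now on $m^\mu(t)$ denotes this limit, taken at fixed $C$, $S$, $p$ and $t$.** Any other limit is taken afterwards.

**Lemma 1.** *The dynamics (3) is local, for all parameter values and every pairwise learning rule.*

*Proof.* Compare the network with the one that keeps only the connections into units at distance less than $d$ from $i$. Suppose these units have at most $R$ inputs each. Let $\Delta_s$ be the largest difference in any activity among units within distance $s$, so that $\Delta_d\le1$.

The couplings are bounded and the equations are Lipschitz. On a fixed time interval, Gronwall's inequality gives $\Delta_s(t)\le KR\int_0^t\Delta_{s+1}$ for $s<d$, with $K$ independent of $d$ and $R$. Hence $\Delta_0(t)\le(KRt)^d/d!\le2^{-d}$ whenever $R\le cd$, for a small enough $c>0$. On the tree this condition fails with probability at most $(d+1)C^d\,\mathbb P(\mathrm{Poisson}(C)\ge cd-1)$, which decays faster than exponentially in $d$. ∎

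The same estimate shows that solutions on truncated trees converge almost surely to a solution on the infinite tree.

## III. Latching and its ceiling

### A. The exact boundary

Let $\bar m$ be the average overlap with the $n$ hidden patterns. It serves as the chance level, and we shall see that $|\bar m|\le(a'n)^{-1/2}$. Define
$$
\bar S=S-\sum_{k=0}^S(1-\pi_k)^{n}. \tag{5}
$$
This is one less than the expected number of states a unit takes in the hidden patterns.

**Theorem 1.** *Fix $a$, $C$, $S$ and $b$, with either type of dilution.*

*(i) If $b>C\bar S$, there is a constant $K=K(a,C,S,b)$ such that $|m(t)-\bar m(t)|\le K\sqrt\chi$ for every law of $(X,Y)$, every local dynamics and every $t$.*

*(ii) If $b<C\bar S$, there is a constant $c=c(a,C,S,b)>0$ such that, whenever $\chi>0$, however small, some local dynamics reaches $m-\bar m\ge c$.*

For a cue and a single successor, $b=p-2$. With the values $a=0.25$, $S=7$ and $C=90$ of Ref. [5], the boundary falls between $p=631$ and $p=632$, while Eq. (2) gives $p_c\approx1290$. The loads $140$ and $200$, used in most of their simulations, lie below it.

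### B. The correlation needed above the ceiling

The next bound has explicit constants, so it can be used when $S$ is large.

**Theorem 2.** *Suppose that $\kappa\equiv CS/b<1$ and $b\tilde a\ge1+\ln S$, and put $\chi'=\chi+S(S+1)e^{-b\tilde a/8}$. If*
$$
\chi'\le\frac{a(1-\kappa)^4}{512\,\kappa}, \tag{6}
$$
*then every local dynamics satisfies, for every $t$,*
$$
|m(t)|\le\frac{14}{1-\kappa}\sqrt{\frac{\chi'}{aS}}+\frac1{\sqrt{a'n}}. \tag{7}
$$

For $M=2$ one has $\chi=S\gamma^2$. Up to the exponentially small term, Eq. (6) then reads $\gamma\le(1-\kappa)^2\Delta/\sqrt{512}$, where $\Delta^2=a(p-2)/(CS^2)$ is the crosstalk variance of Ref. [5]. Thus, as $S\to\infty$ at fixed $a$, latching at a fixed fraction of the capacity (2) requires $\Gamma_{as}$ at least of order $S/\sqrt{\ln S}$.

### C. Latching sequences

For the chain, consider the limit
$$
a,\ M\ \text{fixed},\qquad C,S\to\infty,\qquad C/\ln S\to\infty,\qquad 0<\gamma=o(S^{-1/2}). \tag{8}
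$$
It includes every fixed $\Gamma_{as}>1$.

**Theorem 3.** *Fix $0<\varepsilon<1$. Consider local dynamics whose functions $F$ depend on the patterns only through the cue $\xi^1$ and the couplings. In the limit (8), with either type of dilution:*

*(i) If $p\ge(1+\varepsilon)CS$, then $\sup_t\max_{\mu\ge2}|m^\mu(t)|\to0$, uniformly over these dynamics and over pairwise learning rules.*

*(ii) If $M\le p\le(1-\varepsilon)CS$, one such dynamics, with the Hebbian couplings (1), visits $\xi^2,\dots,\xi^M$ in turn. At each visit all but a vanishing fraction of the units are in the correct state.*

The dynamics in part (ii) is designed for the purpose: its units remember the cue, follow a clock and know $\gamma$. It shows that the ceiling $CS$ cannot be lowered within the class.

### D. The adaptive network

At fixed threshold and feedback, the original equations fail below the ceiling as well.

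**Theorem 4.** *Consider Eqs. (1) and (3) with asymmetric dilution. Fix $U>0$, $w\ge0$ and $z>0$. In the limit (8),*
$$
\sup_{t\le\tau_1\min(C,S)^z}\ \max_{\mu\ge2}|m^\mu(t)|\to0,
$$
*uniformly in the load $p\ge M$, the temperature $T>0$, the three time constants and the input $I$.*

## IV. An exact analytical approach

We work on the tree and drop the index of the root. Put $\rho_k=D^k/n$. The hidden patterns are exchangeable, so $\mathbb P(X=k\mid D)=\rho_k$. Let $P_k=\mathbb P(X=k\mid O_d)$, and define
$$
x_d=\mathbb E\sum_k\frac{(P_k-\rho_k)^2}{\rho_k},\qquad x_{-1}=0 .
$$
States with $\rho_k=0$ are omitted from such sums. Since $\mathrm{Var}(P_k\mid D)\le\rho_k(1-\rho_k)$, the conditional expectation of the sum given $D$ is at most $S$.

If $\sigma=F(O_d)$, then
$$
a'\bar m=\mathbb E\sum_{k\ge1}(\rho_k-\tilde a)\sigma^k,\qquad a'(m-\bar m)=\mathbb E\sum_{k\ge1}(P_k-\rho_k)\sigma^k. \tag{9}
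$$
The Cauchy–Schwarz inequality and $\sum_k(\sigma^k)^2\le1$ give
$$
|\bar m|\le(a'n)^{-1/2},\qquad a'|m-\bar m|\le\Big(\sup_dx_d\cdot\mathbb E\max_{k\ge1}\rho_k\Big)^{1/2}. \tag{10}
$$
By approximation, these bounds hold for every local dynamics at every time. It remains to follow $x_d$.

### A. The signal through one connection

The view of the root consists of $D$, $Y$ and a Poisson($C$) number of *branches*. The branch of a child $j$ comprises the table $B$ on its connection and the depth-$(d-1)$ view $O^j$ of its own subtree.

**Lemma 2.** *Given $(D,X)$, the branches and $Y$ are independent. Let $\Lambda_j(k)$ be the density of a branch given $(D,X=k)$, relative to its law given $D$ alone. Under the latter law,*
$$
\mathrm{Cov}\big(\Lambda_j(k),\Lambda_j(l)\big)=\frac{x_{d-1}}{b}\Big(\frac{\delta_{kl}}{\rho_k}-1\Big). \tag{11}
$$

*Proof.* Given all $n$ hidden entries of the root, the branches and $Y$ are independent, and the law of $Y$ depends only on $X$. Relabelling the bystanders simultaneously in all units changes neither the joint law nor any view. The conditional law of a branch therefore depends on those $n$ entries only through $(D,X)$. This proves the first claim.

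For the same reason, the law of $O^j$ given the hidden entries of both the root and $j$ depends only on $(D_j,X_j)$. For $X_j=l$, its density relative to the law given $D_j$ is
$$
1+f(l)\equiv \frac{\mathbb P(X_j=l\mid O^j)}{D_j^l/n},\qquad\text{with}\quad\sum_lD_j^lf(l)=0 .
$$
By exchangeability, $\mathbb P(X=k,X_j=l\mid B)=B^{kl}/n$. Since $\sum_{k,l}B^{kl}(1+f(l))/n=1$, the view $O^j$ is independent of $B$ given $D_j$. Bayes' rule now gives
$$
\Lambda_j(k)-1=\frac1{D^k}\sum_lB^{kl}f(l).
$$

Given $D$ and $O^j$, the table $B$ is that of a uniformly random matching of the two columns. So the right side is the mean of $D^k$ draws without replacement from $n$ numbers of mean zero, with disjoint draws for different $k$. The classical covariance of such sample means is $(\delta_{kl}/\rho_k-1)/(n-1)$ times the mean square of the numbers. That mean square, $\sum_lD_j^lf(l)^2/n$, is independent of $D$ and has expectation $x_{d-1}$. ∎

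### B. Summing over the inputs

Put $u=Cx_{d-1}/b$ and $\Lambda_0(k)=\mathbb P(X=k\mid Y)/\pi_k$. Let $G$ be the covariance matrix of $\Lambda_0$. Then $G\pi=0$ and $\sum_k\pi_kG_{kk}=\chi$. Averaging over the multinomial $D$ gives
$$
\mathbb E\sum_k\rho_kG_{kk}=\chi,\qquad \mathbb E\,\rho^\top G\rho=\chi/n. \tag{12}
$$

Fix $D$. Let $Q$ be the law under which $Y$ has its unconditional distribution, the number of branches is Poisson($C$), each branch has its law given $D$, and all are independent. By Lemma 2, the view given $X=k$ has density $\Lambda(k)=\Lambda_0(k)\prod_j\Lambda_j(k)$ relative to $Q$. The Poisson generating function yields
$$
\mathbb E_Q\,\Lambda(k)\Lambda(l)=(1+G_{kl})\exp\big[u(\delta_{kl}/\rho_k-1)\big]. \tag{13}
$$

Let $Z=\sum_k\rho_k\Lambda(k)$ and $W=\sum_k\rho_k(\Lambda(k)-Z)^2$. The view has density $Z$, and $P_k=\rho_k\Lambda(k)/Z$. Hence $x_d$ is the average over $D$ of $\mathbb E_Q[W/Z]$, with $0/0=0$.

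Let $\rho_{\min}$ be the smallest nonzero $\rho_k$. We have $W/Z^2=\sum_kP_k^2/\rho_k-1\le1/\rho_{\min}$. Therefore, for every $\eta>0$,
$$
\frac WZ\le W+\sqrt{\frac W{\rho_{\min}}}\,|1-Z|\le(1+\eta)W+\frac{(Z-1)^2}{4\eta\,\rho_{\min}}. \tag{14}
$$
From Eq. (13), together with $\mathbb E_QZ=1$ and $e^{-u}(1+u)\le1$, we obtain
$$
\mathbb E_QW\le\sum_k\rho_k(1+G_{kk})\,e^{u(1/\rho_k-1)}-1, \tag{15}
$$
$$
\mathbb E_Q(Z-1)^2\le\rho^\top G\rho+\sum_k\rho_k^2\Big[e^{u/\rho_k}-1-\frac u{\rho_k}+G_{kk}\big(e^{u/\rho_k}-1\big)\Big]. \tag{16}
$$

### C. Above the ceiling

*Proof of Theorem 1(i).* Here constants may depend on $a$, $C$, $S$ and $b$. We have $\rho_{\min}\ge1/n$, $u\le CS/b$ and $\mathbb E\sum_{k:\rho_k>0}(1-\rho_k)=\bar S$. After averaging over $D$, the bound (15) is $u\bar S+O(u^2+\chi)$ and the bound (16) is $O(u^2+\chi)$.

Choose $\eta$ so that $\kappa'=(1+\eta)C\bar S/b<1$. Then Eq. (14) gives
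$$
x_d\le\kappa'x_{d-1}+K(x_{d-1}^2+\chi).
$$
For small $\chi$, induction yields $x_d\le2K\chi/(1-\kappa')$ for all $d$. For the remaining values of $\chi$, the bound $x_d\le S$ already gives $x_d=O(\chi)$. Equation (10) completes the proof. ∎

*Proof of Theorem 2.* Put $g=1-\kappa$ and $\eta=g/4$. We prove by induction that $x_d\le16\chi'/g^2$. If this holds for $x=x_{d-1}$, then Eq. (6) gives
$$
s\equiv2u/\tilde a=2\kappa x/a\le\eta^2.
$$

By Chernoff's bound, some $\rho_k$ is below $\pi_k/2$ with probability at most $(S+1)e^{-b\tilde a/8}$. This event contributes at most $\chi'-\chi$ to $x_d$.

Outside it, $1/\rho_{\min}\le2/\tilde a$ and $u/\rho_k\le s\le1$. We use $e^y\le1+y+y^2$ on $[0,1]$, Eq. (12) and $uS=\kappa x$. The contribution of Eq. (15) is then at most $(1+s)\kappa x+3\chi$. That of Eq. (16), divided by $\rho_{\min}$, is at most
$$
\frac2{\tilde a}\Big(\frac\chi n+2Su^2+2u\chi\Big)\le2s\kappa x+4\chi .
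$$
Inserting both in Eq. (14),
$$
\begin{aligned}
x_d&\le\Big[(1+\eta)(1+s)+\frac s{2\eta}\Big]\kappa x+\Big[3(1+\eta)+\frac1\eta\Big]\chi'\\
&\le(1+2\eta)\kappa x+\frac{8\chi'}g\ \le\ \Big(1-\frac g2\Big)x+\frac{8\chi'}g ,
\end{aligned}
$$
which closes the induction.

Finally, $\mathbb E\exp(\max_{k\ge1}D^k)\le Se^{(e-1)n\tilde a}$, so Jensen's inequality gives $\mathbb E\max_{k\ge1}\rho_k\le3\tilde a$. With $a'\ge a/2$, Eq. (10) becomes Eq. (7). ∎

*Proof of Theorem 3(i).* Take an uncued member of the chain as target, and put the other members in $Y$. For the last member, $\chi=S\gamma^2$. For an interior member, only its two neighbours $y,y'$ matter. They are conditionally independent given $X$, and
$$
\mathbb P(y,y')\ge(1-\gamma^2)\pi_y\pi_{y'},\qquad \sum_y\frac{\mathbb P(y\mid X=k)^2}{\pi_y}=1+\gamma^2\Big(\frac1{\pi_k}-1\Big).
$$
It follows that $1+\chi\le(1+2S\gamma^2+S\gamma^4/\tilde a)/(1-\gamma^2)$.

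In the limit (8), $\kappa$ stays bounded away from one and $b\tilde a\ge Ca\gg\ln S$. Thus $\chi'\to0$, Theorem 2 applies, and its bound tends to zero. If the target is a bystander, put the whole chain in $Y$. Then $\chi=0$, and the same conclusion holds. ∎

### D. Below the ceiling

*Proof of Theorem 1(ii).* Consider the linear statistic $\Phi(k)=\sum_j(\Lambda_j(k)-1)$, which satisfies $\sum_k\rho_k\Phi(k)=0$. Given $D$ and $X=l$, it is a compound Poisson sum whose terms have law tilted by $\Lambda_j(l)$. By Eq. (11), its mean is $u(\delta_{kl}/\rho_k-1)$. Its variance, averaged over $l$ with weights $\rho_l$, is $u(1/\rho_k-1)$. Hence
$$
\mathbb E\sum_k(P_k-\rho_k)\Phi(k)=\mathbb E\,\Phi(X)=u\bar S,\qquad \mathbb E\sum_k\rho_k\Phi(k)^2=(u^2+u)\bar S .
$$
The Cauchy–Schwarz inequality gives
$$
x_d\ge\frac{\bar Su}{1+u}=\frac{C\bar S\,x_{d-1}}{b+Cx_{d-1}} .
$$

If $\chi>0$, two values of $X$ give different laws to $Y$. Both occur among the hidden entries with positive probability, so $x_0>0$. Iterating the increasing map above gives $\liminf_dx_d\ge\bar S-b/C>0$.

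Now choose $\sigma^k=P_k$. We have $\mathbb E[P_k\mid D]=\rho_k$, $\sum_k(P_k-\rho_k)=0$ and $\rho_{\min}\ge1/n$. So Eq. (9) gives
$$
a'(m-\bar m)=\mathbb E\sum_{k\ge1}(P_k-\rho_k)^2\ge\frac{x_d}{n(S+1)} .
$$
Taking $d$ large proves the claim. ∎

The last two proofs use two standard moment inequalities. Let $|\cdot|$ be the Euclidean norm and let $2\le\ell,\ell'<\infty$. If $A$ is a sum of Poisson($C$) independent copies of a random vector $\zeta$, then
$$
\mathbb E\|A-\mathbb EA\|_{\ell'}^{\ell}\le K_{\ell,\ell'}\,C^{\ell/2}\,\mathbb E\|\zeta\|_{\ell'}^{\ell}, \tag{17}
$$
with a constant independent of the dimension. For a fixed number of terms this is the type-2 inequality for the norm $\|\cdot\|_{\ell'}$ [14, Ch. 9]. The Poisson case follows by conditioning on that number, whose $\ell$th absolute central moment is $O(C^{\ell/2})$.

Rosenthal's inequality [15] states that $\mathbb E|\sum y_\mu|^\ell\le K_\ell[\sum\mathbb E|y_\mu|^\ell+(\sum\mathbb Ey_\mu^2)^{\ell/2}]$ for independent centred $y_\mu$. Applied to each of the $S$ components, it gives, for any fixed vector $\alpha$,
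$$
\mathbb E\Big\|\sum_{\mu>M}\alpha^\mu v(\xi^\mu)\Big\|_\ell^\ell\le K_\ell\big(\|\alpha\|_\ell^\ell+S^{1-\ell/2}|\alpha|^\ell\big). \tag{18}
$$

*Proof of Theorem 3(ii).* Let $V=\mathbb E\,vv^\top$ and $\hat v=V^{-1/2}v$. Inverting $V$ shows that $|\hat v(x)|^2=1/\pi_x-1\le1/\tilde a$. Also, $\mathbb E\,\hat v(\xi^\mu)\hat v(\xi^\nu)^\top$ is $H_{\mu\nu}$ times the identity, where $H_{\mu\nu}=\gamma^{|\mu-\nu|}$ within the chain and $H_{\mu\nu}=\delta_{\mu\nu}$ otherwise. Both $\|H\|$ and $\|H^{-1}\|$ tend to one.

*The iteration.* Start from $\varphi_i=v(\xi_i^1)$ and iterate
$$
\varphi_i\leftarrow\frac{a'}S\sum_{j\ \text{child of}\ i}J_{ij}V^{-1}\varphi_j .
$$
Every iterate, and every linear combination of iterates, has the form $\varphi_i=\sum_\mu A_i^\mu v(\xi_i^\mu)$. The vector $A_i$ depends only on the descendants of $i$, so it is independent of $\xi_i$. One step replaces $A_i$ by $\sum_j\zeta_j$, where
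$$
\zeta_j^\mu=\frac{\hat v(\xi_j^\mu)\cdot\hat\varphi_j}{CS},\qquad\hat\varphi_j=V^{-1/2}\varphi_j .
$$
Thus each step multiplies $\mathbb EA$ by $H$. Moreover $\mathbb E|\hat\varphi|^2\le S\|H\|\,\mathbb E|A|^2$.

For $\mu$ in the chain, $\mathbb E(\hat v(\xi^\mu)\cdot\hat\varphi)^2\le\mathbb E|\hat\varphi|^2/\tilde a$. For a bystander, separating its own term in $\hat\varphi$ gives the bound $\mathbb E|\hat\varphi|^2+(S/\tilde a)\mathbb E(A^\mu)^2$. The total variance after the step is therefore
$$
C\,\mathbb E|\zeta|^2\le\lambda\,\mathbb E|A|^2,\qquad\lambda=\|H\|\Big(\frac p{CS}+\frac{M+1}{Ca}\Big). \tag{19}
$$
In the limit (8), eventually $\lambda\|H^{-1}\|^2\le1-\varepsilon/2$.

*Aiming at pattern $\nu$.* Let $\mathbf e_\mu$ be the coordinate vectors. As $\gamma>0$, the chain block of $H^{-1}$ is tridiagonal with nonzero entries next to the diagonal. Hence $\mathbf e_1,H\mathbf e_1,\dots,H^{M-1}\mathbf e_1$ span the chain coordinates. Some linear combination of the first $M$ iterates then has $\mathbb EA=H^{-d}\mathbf e_\nu$ and $\mathbb E|A|^2\le K_0\|H^{-1}\|^{2d}$, with $K_0$ independent of $d$.

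Apply $d$ further steps to this combination. Then $\mathbb EA=\mathbf e_\nu$, and Eq. (19) gives
$$
\mathbb E|A|^2\le\sum_{s<d}(1-\varepsilon/2)^s+K_0(1-\varepsilon/2)^d .
$$
For $d$ large enough this is bounded by a constant depending only on $\varepsilon$, and the same holds one step earlier.

*Reading out.* Let $K$ depend only on $a$ and $\varepsilon$. In the last step $C\,\mathbb E|\zeta|^2\le K$. Since $\|\zeta\|_\infty\le|\hat\varphi|/(CS\sqrt{\tilde a})$, we also have $C\,\mathbb E\|\zeta\|_\infty^2\le K/C$. Put $\alpha=A-\mathbf e_\nu$. From $\|\zeta\|_4^2\le\|\zeta\|_\infty|\zeta|$ and Eq. (17),
$$
\mathbb E\|\alpha\|_4^2\le K/\sqrt C,\qquad\mathbb E|\alpha|^2\le K .
$$

The error is $\varphi-v(\xi^\nu)=\sum_\mu\alpha^\mu v(\xi^\mu)$. Its chain part has sup norm at most $M\|\alpha\|_4$. Its bystander part is controlled by Eq. (18) with $\ell=4$, conditionally on $\alpha$. Both tend to zero in sup norm, in probability.

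Let each unit take the first state $k$ with $\varphi^k>1/2$, or the inactive state if there is none. It is then correct with probability tending to one. Doing this for $\nu=2,\dots,M$ in turn proves the claim. ∎

### E. The adaptive units

*Proof of Theorem 4.* Lemma 1 and Theorem 3(i) cover $p>2CS$, so let $p\le2CS$. Put $\omega=\min(C,S)^{-1/2}$ and fix $\ell>4z+4$. Constants $K$ depend only on $a$, $M$, $U$, $w$ and $\ell$.

With asymmetric dilution, the trajectory of a child depends only on its own subtree. The field at the root is
$$
h=\sum_\mu A^\mu v(\xi^\mu),\qquad A=\sum_j\zeta_j,\qquad\zeta_j^\mu=\frac{v(\xi_j^\mu)\cdot\sigma_j}{Ca'} .
$$
The vector $A(t)$ is independent of the pattern entries of the root, and $\mathbb EA^\mu=m^\mu$.

Call an active state *uncued* if it differs from $\xi^1$. Let $\tilde h(t)=\tau_1^{-1}\int_0^te^{-(t-s)/\tau_1}h(s)\,ds$. Call the unit *quiet* up to time $t$ if $|\tilde h^k|\le U/5$ on $[0,t]$ for all its uncued states. Let $q(t)$ be the probability that it is not quiet.

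*Quiet units have little uncued activity.* Suppose that $\sigma^k\le S^{-1/2}$ for all uncued states up to some time, as is true initially. For those states $0\le\theta^k\le S^{-1/2}$, and so $|r^k|\le U/5+(w+1)S^{-1/2}\le U/3$ for large $S$. The denominator in Eq. (3) is at least
$$
e^{\beta U}+(S-1)e^{-\beta U/3}\ge2\sqrt{S-1}\,e^{\beta U/3}.
$$
Thus $\sigma^k\le1/(2\sqrt{S-1})<S^{-1/2}$, at every temperature. By continuity, the bound persists as long as the unit is quiet.

*The overlaps are controlled by $q$.* Let $y$ be the part of $\sigma$ on the uncued states. The previous step gives $\mathbb E|y|^2\le q+\omega$. The Gram matrix $\mathbb E\,v(\xi^\mu)\cdot v(\xi^\nu)$ equals $a'H$, so Bessel's inequality gives
$$
\sum_\mu\big(\mathbb E\,v(\xi^\mu)\cdot y\big)^2\le K(q+\omega).
$$

The cued state adds $\mathbb E\,\sigma^{\xi^1}\psi_\mu$ to $a'm^\mu$, where $\psi_\mu=\mathbf 1\{\xi^1\ne0\}(\mathbf 1\{\xi^\mu=\xi^1\}-\tilde a)$. For bystanders the $\psi_\mu$ are orthogonal with $\mathbb E\psi_\mu^2\le\tilde a$, so the squares of these terms sum to at most $\tilde a$. For $2\le\mu\le M$ we have $\mathbb E|\psi_\mu|\le\gamma+2\tilde a$. Altogether,
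$$
\sum_{\mu\ge2}(m^\mu)^2\le K(q+\omega). \tag{20}
$$

*The fields are controlled by the overlaps.* Let $D^*$ be the largest number of patterns in which a unit takes one and the same active state. Since $p\tilde a\le C$,
$$
\|\zeta\|_\infty\le K/C,\qquad|\zeta|^2\le\|\zeta\|_\infty\|\zeta\|_1\le K(D^*+C)/C^2 .
$$
Also $\mathbb Ee^{D^*}\le Se^{M+(e-1)C}$ and eventually $\ln S\le C$, so every moment of $D^*/C$ is bounded. Equation (17) then gives
$$
\mathbb E|A-\mathbb EA|^\ell\le K,\qquad\mathbb E\|A-\mathbb EA\|_\ell^\ell\le KC^{1-\ell/2}\le K\omega^{\ell/2}.
$$
Write $A'=(A^\mu)_{\mu\ge2}$. With Eq. (20) we obtain $\mathbb E|A|^\ell\le K$ and $\mathbb E\|A'\|_\ell^\ell\le K(q+\omega)^{\ell/2}$.

On each uncued state the first pattern contributes the field $-\tilde aA^1$. The rest of the chain contributes a vector of $\ell$-norm at most $2M\|A'\|_\ell$. The bystanders are bounded by Eq. (18), conditionally on $A$. Hence
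$$
\mathbb E\sum_{k\ \mathrm{uncued}}|h^k(t)|^\ell\le K\big(q(t)+\omega\big)^{\ell/2}.
$$

*Combining the bounds.* Jensen's inequality gives $|\tilde h^k(s)|^\ell\le\tau_1^{-1}\int_0^t|h^k|^\ell$ for all $s\le t$. By Markov's inequality,
$$
q(t)\le\frac K{\tau_1}\int_0^t\big(q(s)+\omega\big)^{\ell/2}ds .
$$
The right side is continuous and starts at zero. While it is below $\omega$, it grows at rate at most $K(2\omega)^{\ell/2}/\tau_1$. So, with a new constant, $q\le\omega$ up to time $\tau_1\omega^{1-\ell/2}/K$. This eventually exceeds $\tau_1\min(C,S)^z$, and Eq. (20) completes the proof. ∎

## V. Implications and further work

Free association between weakly correlated memories has a capacity of its own. At leading order, each connection passes on a fraction $\bar S/b$ of what is known about the target, and amplification requires $C$ connections to make up for the loss. No choice of feedback, temperature, adaptation or pairwise learning rule improves on this. For large $S$, the ceiling is only a fraction of order $(a/S)\ln(S/a)$ of the estimate (2). The nearly quadratic scaling seen in small networks [6] therefore cannot continue, for weakly correlated memories, in the limit studied here.

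### A. Scope of the results

The limit $N\to\infty$ is taken first. The theorems do not exclude transitions whose waiting time grows with $N$, and they do not cover networks in which $C$ is a fixed fraction of $N$. They are thus compatible with the simulations at $N=600$ in Ref. [5] and with the fully connected theory of Ref. [7]. The ceiling also requires that enough patterns be independent bystanders, so it does not cover ensembles in which all patterns are mutually correlated.

The dynamics that attain the ceiling are not proposed as cortical mechanisms. We have not determined whether Eqs. (3) can approach it when $U$ and $w$ are tuned with $S$, nor whether Theorem 4 extends to symmetric dilution and to all times.

### B. Consequences for the evolutionary hypothesis

It has been proposed that a quantitative growth of the cortex could carry it into sustained latching [3,5]. Within the present limit, the results constrain that proposal. Adding local states raises the estimated number of retrievable memories almost quadratically, but raises the load compatible with weak associations only linearly. A network with many states that is to latch near its storage capacity needs successive memories to share at least of order $S/\sqrt{\ln S}$ times more active states than chance provides. Such correlations would have to be built into the memories themselves.

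## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] I. Kanter, Phys. Rev. A **37**, 2739 (1988).

[3] A. Treves, Cogn. Neuropsychol. **22**, 276 (2005).

[4] E. Russo, V. M. K. Namboodiri, A. Treves, and E. Kropff, New J. Phys. **10**, 015008 (2008).

[5] E. Russo and A. Treves, Phys. Rev. E **85**, 051920 (2012); arXiv:1203.1067.

[6] C. J. Kang, M. Naim, V. Boboeva, and A. Treves, Entropy **19**, 468 (2017).

[7] A. Basu, C. Orientale Caputo, F. L. Metz, and A. Treves, *Dynamical mean-field theory of latching Potts networks*, arXiv:2611.16999 (2026).

[8] H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).

[9] S. Janson and E. Mossel, Ann. Probab. **32**, 2630 (2004).

[10] V. Kanade, E. Mossel, and T. Schramm, arXiv:1404.6325; E. Mossel and J. Xu, arXiv:1508.02344.

[11] B. Wemmenhove and A. C. C. Coolen, *Finite connectivity attractor neural networks*, arXiv:cond-mat/0304282.

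[12] S. Goldt, F. Krzakala, L. Zdeborová, and N. Brunel, *Bayesian reconstruction of memories stored in neural networks from their connectivity*, arXiv:2105.07416.

[13] E. Kropff and A. Treves, J. Stat. Mech. (2005) P08010.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).

[15] H. P. Rosenthal, Israel J. Math. **8**, 273 (1970).
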